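# Neither Fresh nor Stale: The Implicit Bias of Partial Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial staleness hides the communication of data-parallel training by updating the first layers of a network with one-step-old gradients and the remaining layers with fresh ones. Its convergence bounds lie between those of synchronous and fully stale training. We ask whether the model it learns also lies between theirs, and show that it need not. On two-layer diagonal linear networks with small initialization $\alpha$ and small step size $\eta$, synchronous and fully stale gradient descent both approach the interpolator of minimum $\ell_1$ norm. For partial staleness, we determine the limiting trajectory on nondegenerate data at every relative scale of $\alpha$ and $\eta$. The $\ell_1$ bias breaks at $\eta\approx\alpha^2$, and weight prediction moves this threshold to $\eta\approx\alpha^{2/3}$. Both exponents are sharp. When $\alpha$ vanishes first, both variants become a greedy algorithm that never deactivates a neuron. On Gaussian data it needs about $s^2$ samples to recover a worst-case $s$-sparse vector, whereas the two extremes need $O(s\log(ed/s))$ in dimension $d$.

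## 1 Introduction

Data-parallel training can overlap gradient communication with computation if it accepts stale gradients. PipeSGD [2] delays every gradient by one step. SAPipe [1] delays only as many of the first layers as the overlap requires, and compensates for their delay, for example by predicting their weights. Its error bound is linear in the fraction of stale parameters, with synchronous SGD at one end and PipeSGD at the other.

Such bounds control the gradient norm. An overparameterized network has many solutions with zero gradient, and its test accuracy depends on which one training selects. This raises a question that the bounds leave open: *if synchronous and fully stale training learn the same model, does partially stale training learn it too?*

We study this question on diagonal linear networks, a standard model of implicit bias whose gradient flow is understood exactly [3, 4]. The answer is no, even as the step size tends to zero. Cutting between layers gives the input and output weights of a neuron different delays. The resulting imbalance between them is small, but it can be far larger than the imbalance at initialization, which is what selects the solution.

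Our contributions are:

- We compute the imbalance that partial staleness creates. It has order $\eta$ without compensation and order $\eta^3$ with weight prediction (§ 3.1, § 3.2).
- We prove that the discrete, delayed iterations converge to an explicit one-parameter family of pursuit algorithms. The known limit of gradient flow [4] is one endpoint of this family (§ 3.3, Theorem 1).
- We locate the threshold at which the $\ell_1$ bias is lost. Beyond it, the $\ell_1$ norm can be too large by an unbounded factor (Theorem 2, § 5).
- We show that, at the other endpoint, the sample complexity of sparse recovery is quadratic in the sparsity up to logarithmic factors (Theorem 3).

## 2 Background

**Preliminaries.** Let $X\in\mathbb R^{n\times d}$ have columns $X_1,\dots,X_d$, and let $y\ne0$ lie in its range. The network has first layer $a\in\mathbb R^d$, second layer $b\in\mathbb R^d$, and loss
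$$F(w)=\tfrac12\|y-X(a\circ b)\|^2,\qquad w=(a,b),$$
where $\circ$ is the coordinate-wise product. We call $(a_j,b_j)$ neuron $j$. As in [4], the second layer starts at zero: $w_0=w_{-1}=w_{-2}=(\alpha\mathbf 1,0)$. Gradients are full-batch, so the number of workers plays no role.

**Training pipelines.** Let $w_t$ be the weights with the first $t$ gradients applied, and $\tilde w_t$ the weights that the next forward pass uses. Every pipeline below has the form
$$w_{t+1}=w_t-\eta\nabla F(\tilde w_t).\tag{1}$$

| Pipeline | $\tilde a_t$ | $\tilde b_t$ | Order $m$ |
|---|---|---|---|
| Synchronous | $a_t$ | $b_t$ | – |
| PipeSGD | $a_{t-1}$ | $b_{t-1}$ | – |
| SAPipe | $a_{t-1}$ | $b_t$ | 1 |
| SAPipe-WP | $2a_{t-1}-a_{t-2}$ | $b_t$ | 3 |

The last row is Option 2 of [1, Algorithm 3], which predicts with the latest synchronized gradient. We call the last two pipelines *split*. A pipeline is *unsplit* if a fixed set of neurons is one step stale in both weights and all other neurons are fresh in both. The first two rows are examples.

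## 3 The Limit of Partial Staleness

This section explains the mechanism informally and defines the limit algorithm.

Table 1: Notation

| Notation | Description |
|---|---|
| $\beta_t=\tilde a_t\circ\tilde b_t$ | Predictor in the forward pass |
| $r_t=y-X\beta_t$ | Residual |
| $c_t=X^\top r_t$, $\ \gamma_t=\eta c_t$ | Correlation and scaled correlation |
| $N_t=a_t^2+b_t^2$, $\ \Delta_t=a_t^2-b_t^2$ | Size and imbalance of a neuron |
| $\Lambda=\log(1/\alpha)$, $\ \tau=\eta t/\Lambda$ | Logarithmic scale and rescaled time |

We omit the index $j$ when discussing a single neuron.

### 3.1 Imbalance

For one neuron, (1) reads $a_{t+1}=a_t+\gamma_t\tilde b_t$ and $b_{t+1}=b_t+\gamma_t\tilde a_t$. Gradient flow conserves $\Delta=\alpha^2$. A neuron can then change sign only by shrinking back to its initial size, which takes time of order $\Lambda$.

In a split pipeline, put $e_t=a_t-\tilde a_t$. Expanding the squares gives the exact identity
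$$\Delta_{t+1}=(1-\gamma_t^2)\Delta_t+2\gamma_te_t(b_t+\gamma_ta_t)-\gamma_t^2e_t^2.\tag{2}$$
For SAPipe, $e_t=\gamma_{t-1}b_{t-1}$, so each step adds about $2\gamma_t^2b_t^2$. A neuron that grows to size $N$ collects an imbalance of order $\eta N$. It can afterwards change sign without returning to size $\alpha^2$.

### 3.2 Weight Prediction

With prediction, the leading contribution to (2) telescopes. To see what remains, we use a corrected imbalance $D_t$ and its source term $G_t$:
$$
\begin{aligned}
m=1:&\quad D_t=\Delta_t, && G_t=2\gamma_t^2b_t^2,\\
m=3:&\quad D_t=\Delta_t-\gamma_{t-2}^2b_{t-2}^2-\tfrac43\gamma_t^3a_tb_t, && G_t=3\big((\gamma_{t+1}-\gamma_t)b_t+\tfrac23\gamma_t^2a_t\big)^2.
\end{aligned}\tag{3}
$$
In both cases the source is a square, so its contributions cannot cancel. Lemma 3 deduces that $D_t\gtrsim\eta^mN_t$ until the loss is small, however long that takes.

### 3.3 The Pursuit Algorithm

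Give each neuron two scores, which represent $a+b\approx\alpha^{1-P}$ and $a-b\approx\alpha^{1-Q}$. Its coefficient can be positive when $P=1$ and negative when $Q=1$. In either case we call the neuron *active*. If $\eta^m=\alpha^{2\theta}$, the lower bound on the imbalance becomes $|P-Q|\le2\theta$, so a rising score drags the other one behind it.

**Algorithm 1** $\theta$-pursuit, for $\theta\in[0,\infty]$

1. Start with $P=Q=0\in\mathbb R^d$, $\tau_0=0$ and $k=0$.
2. Form the cone $\mathcal C_k=\{\beta:\ \beta_j\le0\text{ unless }P_j=1,\ \ \beta_j\ge0\text{ unless }Q_j=1\}$.
3. Take $\beta^k\in\arg\min_{\beta\in\mathcal C_k}\|y-X\beta\|$. Set $r^k=y-X\beta^k$ and $c^k=X^\top r^k$.
4. If $r^k=0$, set $K=k$ and output $\beta^K$.
5. Let the scores evolve with elapsed time $h$. If $c_j^k\ge0$, use
$$P_j(h)=P_j+|c^k_j|h,\qquad Q_j(h)=\max\{Q_j-|c^k_j|h,\ P_j(h)-2\theta\}.\tag{4}$$
If $c_j^k<0$, exchange the roles of $P_j$ and $Q_j$.
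6. Stop at the first $h$ at which a score reaches $1$ from below. Set $\tau_{k+1}=\tau_k+h$, increase $k$, and return to line 2.

Optimality in line 3 gives $\langle c^k,\beta\rangle\le0$ on $\mathcal C_k$, and $c^k_j=0$ whenever $\beta^k_j\ne0$. Hence every stage has positive length and no score exceeds $1$. The cone $\mathcal C(\tau)$ defined by the scores at a time $\tau\in[\tau_k,\tau_{k+1})$ satisfies
$$\beta^k\in\mathcal C(\tau)\subseteq\mathcal C_k.\tag{5}$$
The cone $\mathcal C_{k+1}$ contains $\beta^k$ and a descent direction, so $\|r^{k+1}\|<\|r^k\|$. There are finitely many cones, so the algorithm terminates. We freeze the scores after $\tau_K$ and set $\tau_{K+1}=\infty$.

For $\theta\ge1$ no dragging occurs, and $P=-Q=\int c\,d\tau$. This is the algorithm of Pesme and Flammarion [4], also known as the adaptive inverse scale space method [5].

For $\theta=0$ we have $P=Q=\int|c|\,d\tau$. A neuron becomes active when its accumulated absolute correlation reaches $1$. It then stays active, with no constraint on its sign.

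## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** *(Scaling) The data are fixed and $(\alpha,\eta)\to(0,0)$ along a sequence. For a split pipeline, $\frac{m\log\eta}{2\log\alpha}\to\theta\in[0,\infty]$. For an unsplit pipeline the sequence is arbitrary, and we set $\theta=\infty$.*

Sending $\alpha\to0$ first and then $\eta\to0$ corresponds to $\theta=0$ for split pipelines.

**Assumption 2.** *For every $S\subseteq[d]$ with $y\notin\operatorname{span}X_S$, the least-squares residual $r_S$ of $y$ on $X_S$ satisfies $\langle X_j,r_S\rangle\ne0$ for all $j\notin S$.*

**Assumption 3.** *At each time $\tau_k$ of Algorithm 1, the columns of the active neurons are linearly independent.*

Assumption 3 holds whenever neurons become active one at a time. Indeed, the retained columns are orthogonal to $r^k$ and the new column is not. For $d\ge n$, and $\theta=0$ or $\theta\ge1$, Assumptions 2 and 3 hold for almost every dataset (Lemma 6).

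### 4.2 Implicit Bias Analysis

The proofs are in Appendices A–C, except for the example in § 5.

**Theorem 1.** *Under Assumptions 1–3, iteration (1) follows $\theta$-pursuit:*

*(i) For $0\le k\le K$ and every $\tau\in(\tau_k,\tau_{k+1})$, we have $\beta_{\lfloor\tau\Lambda/\eta\rfloor}\to\beta^k$.*

*(ii) Far enough along the sequence, $r_t\to0$ as $t\to\infty$. Moreover, $\limsup_{t\to\infty}\|\beta_t-\beta^K\|\to0$.*

**Remark 1.** For unsplit pipelines, the limit is the same for every set of stale neurons. Thus **the bias depends on where the network is cut**, and the fraction of stale parameters does not determine it.

**Theorem 2.** *Let $\mathrm{OPT}=\min\{\|\beta\|_1:X\beta=y\}$.*

*(a) If $\theta\ge1$, then $\|\beta^K\|_1=\mathrm{OPT}$.*

*(b) If $\frac12<\theta<1$, then $\|\beta^K\|_1\le\mathrm{OPT}/(2\theta-1)$.*

*(c) For every $\theta\in[0,1)$ and every $R<1/\theta$, with $1/0=\infty$, some instance with $n=2$ and $d=3$ satisfies Assumptions 2 and 3 and has $\|\beta^K\|_1>R\cdot\mathrm{OPT}$.*

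**Remark 2.** Take $\eta=\alpha^x$ with $x>0$. Synchronous training and PipeSGD keep the $\ell_1$ bias for every $x$. **SAPipe keeps it on all nondegenerate data exactly when $x\ge2$, and SAPipe-WP exactly when $x\ge2/3$.**

**Theorem 3.** *Let $2\le s\le n\le d$. Let $X$ have independent $\mathcal N(0,1/n)$ entries, and let $y=X\beta^*$ for a fixed nonzero $s$-sparse vector $\beta^*$. There is a universal constant $C$ such that:*

*(a) If $\theta\ge1$ and $n\ge Cs\log(ed/s)$, then $\beta^K=\beta^*$ with probability at least $1-2e^{-n/C}$.*

*(b) If $\theta=0$ and $n\ge C(s^2+s\log d)$, then $\beta^K=\beta^*$ with probability at least $1-e^{-n/C}-1/d$.*

*(c) If $\theta=0$ and $d\ge Cn$, there is an $s$-sparse $\beta^*$ for which*
$$\Pr\big[\operatorname{supp}\beta^*\subseteq\operatorname{supp}\beta^K\big]\le \frac{C\sqrt n\log n}{s}.$$

*Assumptions 2 and 3 hold almost surely in (a) and (c). In (b) they hold together with recovery, with the stated probability.*

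**Remark 3.** By (c), recovering every fixed $s$-sparse vector with probability $1/2$ requires $n=\Omega(s^2/\log^2s)$. Thus **partial staleness squares the sample complexity, up to logarithms, with or without weight prediction**. Greediness alone does not explain this, since orthogonal matching pursuit needs only $O(s\log d)$ samples [6]. The cost comes from accumulating $|c_j|$, which prevents the chance correlations of irrelevant features from cancelling.

## 5 Evaluation

We solve one family of instances exactly, which proves Theorem 2(c). We report no numerical experiments.

### 5.1 Set-up

Fix $u>0$ and $\theta_0\in(0,1)$, and put $M=3+2\theta_0/u$. Take
$$y=(1,1),\qquad X_1=(1+2u,-u),\qquad X_2=(1,0),\qquad X_3=y/M.$$
The nonzero residuals $r_S$ occur for $S=\emptyset,\{1\},\{2\}$. They are positive multiples of $(1,1)$, $(u,1+2u)$ and $(0,1)$, so Assumption 2 holds. Let $\theta\le1$, and write $\lambda(\tau)=\int_0^\tau r$.

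### 5.2 Results and Analysis

**Common stages.** Since $c^0=(1+u,1,2/M)$, neuron 1 becomes active first, with $Q_1=1-2\theta$. In the next stage $\langle X_1,\lambda\rangle=1$, while $P_2=\lambda_1$ and $P_3=(\lambda_1+\lambda_2)/M$ increase. Neuron 2 becomes active at $\lambda=(1,2)$, when $P_3=3/M<1$.

**Final stage.** If $\theta=0$, the two active neurons have free signs and interpolate at once. If $\theta>0$, then $\beta^2=(0,1,0)$ and $c^2=(-u,0,1/M)$. Now $Q_1$ needs time $2\theta/u$ to reach $1$, while $P_3$ needs time $M-3=2\theta_0/u$. For $\theta\ne\theta_0$ there is no tie, so Assumption 3 holds.

Table 2: Learned predictors

| Regime | Output | $\ell_1$ norm |
|---|---|---|
| Unsplit, or split with $\theta>\theta_0$ | $(0,0,M)$ | $3+2\theta_0/u$ |
| Split with $\theta<\theta_0$ | $(-1/u,\ 3+1/u,\ 0)$ | $3+2/u$ |

Letting $u\to0$ and then $\theta_0\downarrow\theta$ proves Theorem 2(c). For example, take $u=\theta_0=1/100$. Synchronous training and PipeSGD both learn $(0,0,5)$. At $\theta=0$, SAPipe and SAPipe-WP both learn $(-100,103,0)$.

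## 6 Related Work

**Stale training.** Most analyses of delay concern convergence rates [1, 7, 8]. Giladi et al. [9] show that delay changes which minima are stable at a given step size. That effect disappears as $\eta\to0$, whereas the one studied here persists.

**Diagonal networks.** Woodworth et al. [3] established the $\ell_1$ bias of gradient flow at small initialization. The closest work is [4], which identifies the limiting trajectory. We take its time scale, and its algorithm is our case $\theta\ge1$. Kunin et al. [10] recover that trajectory through an accumulated utility. Their utility tends to $|\int c_j|$, while our score at $\theta=0$ is $\int|c_j|$. Recent extensions treat deeper networks and other initializations [11, 12]. These results concern gradient flow. To our knowledge, the limits with $\theta<1$ are new.

**Broken conservation laws.** The idea of reading the implicit bias from a drifting imbalance appears in work on finite step sizes [13, 14] and momentum [15]. Those methods update both layers by the same rule, so an exactly balanced neuron stays balanced. The source terms in (3) act on balanced neurons too, which allows a vanishing step size to change the limit. Our proof also uses the usual Bregman potential of these networks, and Theorem 3(b) adapts Tropp's exact recovery condition [16].

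## 7 Conclusion

Partial staleness can learn a model that neither synchronous nor fully stale training learns. On diagonal networks, the outcome is governed by the size of $\eta^m$ relative to $\alpha^2$. Weight prediction raises $m$ from 1 to 3. Giving both weights of each neuron the same delay removes the effect.

# Appendix

## A Proof of Theorem 1

Consider all $w$ such that $F(w)\le F(0)$, every $|\Delta_j|\le1$, and the columns with $N_j>1$ are linearly independent. On this set $a\circ b$ is bounded. Since $N_j\le|\Delta_j|+2|a_jb_j|$, there is a constant $B$ with $\|w\|<B$ on the whole set.

Fix $0<\varepsilon<\|r^{K-1}\|$. Let $T\le\infty$ be the first $t$ at which $\|w_t\|\ge B$ or $\|r_t\|\le\varepsilon$. Unless stated otherwise, constants depend only on $X,y,\varepsilon$, and $\alpha,\eta$ are sufficiently small.

Write $v_t=w_{t+1}-w_t$ and $\sigma_t=\|v_t\|$, with $v_t=0$ for $t<0$. In every pipeline,
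$$|\tilde w_t-w_t|\le|v_{t-1}|+|v_{t-2}|\quad\text{entrywise}.\tag{6}$$

**Lemma 1.** *(Small steps) For $t\le T$:*

*(a) $\sigma_t=O(\eta)$ and $\gamma_t=O(\eta)$. If $t\ge1$, then $\|v_t-v_{t-1}\|=O(\eta\sigma_{t-1})$.*

*(b) $F(w_{t+1})\le F(w_t)-\sigma_t^2/(2\eta)$. Also $\sum_{i\le t}\sigma_i^2=O(\eta)$ and $|\Delta_t|\le\alpha^2+O(\eta)$.*

*(c) Restricted to one neuron, $\|v_t\|\le2|\gamma_t|\sqrt{N_t}$ and $\|\tilde w_t-w_t\|=O(\eta\sqrt{N_t})$.*

*Proof.* By induction, the weights and query points stay in a fixed ball up to time $T$. This gives the first two bounds. Let $L$ be a Lipschitz constant of $\nabla F$ on that ball. By (6),
$$\|v_t-v_{t-1}\|\le2\eta L(\sigma_{t-1}+\sigma_{t-2}+\sigma_{t-3}).$$
If $\sigma_{i-1}\le2\sigma_i$ for all $i<t$, the right side is at most $14\eta L\sigma_{t-1}$. This extends the hypothesis to $i=t$ and proves (a).

In particular $\|\tilde w_t-w_t\|=O(\sigma_t)$, so $F(w_{t+1})-F(w_t)=-\sigma_t^2/\eta+O(\sigma_t^2)$. Summing bounds $\sum\sigma_i^2$. The identity $\tilde a_t(a_{t+1}-a_t)=\tilde b_t(b_{t+1}-b_t)$ gives $\Delta_{t+1}-\Delta_t=O(\sigma_t^2)$, which completes (b).

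Part (c) follows by induction from (6) and the single-neuron identity $\|v_t\|=|\gamma_t|\,\|\tilde w_t\|$. ∎

**Lemma 2.** *(Imbalance identity) Fix a neuron of a split pipeline, and put $g_t=|\gamma_t|+\sigma_t$. For $6\le t<T$,*
$$D_{t+1}=(1+O(g_t^2))D_t+G_t+O(\eta^mg_t^2N_t).$$
*Moreover, $\gamma_{t+1}-\gamma_t=O(\eta\sigma_t)$ and $0\le G_t=O(\eta^{m+1}N_t)$.*

*Proof.* Drop the index $t$ from $a,b,\gamma,g,N$, and note that $g=O(\eta)$. Put $\gamma'=\gamma_{t+1}-\gamma_t$ and $\delta_i=\gamma_ib_i=a_{i+1}-a_i$.

By Lemma 1(a), the first differences of $\tilde w_i$ near time $t$ are $O(\sigma_t)$, and the second differences are $O(\eta\sigma_t)$. The correlation is a polynomial in $\tilde w_i$. Hence
$$\gamma'=O(\eta\sigma_t),\qquad \gamma_{i+1}-\gamma_i=\gamma'+O(\eta^2g)\quad(t-2\le i\le t).$$
This gives the bound on $G_t$. By Lemma 1(c), the neuron's weights and query weights at times $t-2,\dots,t+1$ are within $O(g\sqrt N)$ of $(a,b)$. So, for $t-2\le i\le t$,
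$$\delta_{i+1}-\delta_i=(\gamma_{i+1}-\gamma_i)b_{i+1}+\gamma_i^2\tilde a_i=\xi+O(\eta^2g\sqrt N),$$
where $\xi:=\gamma'b+\gamma^2a=O(\eta g\sqrt N)$.

For $m=1$, substitute $e_t=\delta_{t-1}=\gamma b+O(\eta g\sqrt N)$ into (2).

For $m=3$, we have $e_t=\delta_{t-1}-\delta_{t-2}$ and $\gamma b=\delta_{t-1}+e_{t+1}$. Write $\equiv$ for equality up to $O(\eta^3g^2N)$. Then
$$
\begin{aligned}
2\gamma be_t&=\delta_{t-1}^2-\delta_{t-2}^2+e_t^2+2e_te_{t+1}\equiv\delta_{t-1}^2-\delta_{t-2}^2+3\xi^2,\\
2\gamma^2ae_t-\gamma^2e_t^2&\equiv2\gamma^2a\xi,\\
\gamma_{t+1}^3a_{t+1}b_{t+1}-\gamma^3ab&\equiv3\gamma^2\gamma'ab+\gamma^4(a^2+b^2)=3\gamma^2a\xi+\gamma^4(b^2-2a^2),\\
\gamma^2\Delta_t&\equiv\gamma^2D_t+\gamma^4b^2.
\end{aligned}
$$
Combining these with (2) and (3),
$$
\begin{aligned}
D_{t+1}-D_t&\equiv-\gamma^2D_t+3\xi^2-2\gamma^2a\xi+\tfrac83\gamma^4a^2-\tfrac73\gamma^4b^2\\
&=-\gamma^2D_t+3\big(\xi-\tfrac13\gamma^2a\big)^2+\tfrac73\gamma^4\Delta_t.
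\end{aligned}
$$
The middle term is $G_t$, and $\gamma^4\Delta_t\equiv\gamma^4D_t$. ∎

**Lemma 3.** *(Imbalance floor) In a split pipeline, every neuron satisfies $D_t\ge\eta^mN_t/C$ and $a_t\ge\sqrt{N_t/3}$ for $6\le t\le T$.*

*Proof.* Consider a critical point of $F$ with nonzero residual, and let $S$ be its set of nonzero neurons. The correlations vanish on $S$, so the residual is $r_S$. By Assumption 2, every neuron has either nonzero size or nonzero correlation there. Since $\|\nabla F(\tilde w_t)\|=\sigma_t/\eta$, compactness gives a constant $\nu>0$ such that, for $t<T$,
$$\sigma_t\le\nu\eta\ \text{ and }\ N_t<\nu\quad\Longrightarrow\quad|\gamma_t|\ge\nu\eta.$$

Call step $t$ *quiet* if $N_t<\nu$ and $\sigma_t\le\nu'\eta$, where the constant $\nu'\le\nu$ is chosen below. Define
$$R_t=\frac{D_t}{\eta^m\min\{N_t,\nu\}}.$$
Both $D_6$ and $N_6$ equal $(1+O(\eta))\alpha^2$, so $R_6\ge1$. Suppose inductively that $D_i>0$ for $6\le i\le t$. As $D_t=\Delta_t+O(\eta^2N_t)$, we have $a_t^2\ge N_t/3$.

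*Quiet steps.* For $m=1$, $G_t=\gamma_t^2(N_t-D_t)$. For $m=3$,
$$\sqrt{G_t/3}\ge\Big(\tfrac{2}{3\sqrt3}\nu^2-C\nu'\Big)\eta^2\sqrt{N_t},$$
and we choose $\nu'$ to make the bracket positive. In both cases, Lemma 2 gives $D_{t+1}\ge(1-C\eta^2)D_t+\eta^{m+1}N_t/C$. Since $N_{t+1}\le(1+C\eta)N_t$, there is a constant $C_1\ge1$ with
$$R_{t+1}\ge(1-C_1\eta)R_t+\eta/C_1.$$
Therefore $\bar R_t:=\min\{R_t,C_1^{-2}\}$ does not decrease.

*Other steps.* If $N_t\ge\nu$, then $|\gamma_t|=O(\sigma_t)$, and $\min\{N_t,\nu\}$ cannot increase. If $\sigma_t>\nu'\eta$, then again $|\gamma_t|=O(\sigma_t)$, and this minimum grows by at most a factor $1+O(\eta)=1+O(\sigma_t^2/\eta)$. In either case, Lemma 2 and $G_t\ge0$ give
$$\bar R_{t+1}\ge(1-C\sigma_t^2/\eta)\bar R_t-C\sigma_t^2.$$

Each $\sigma_i^2/\eta$ is $O(\eta)$, and their sum is $O(1)$. Consequently $\bar R_{t+1}\ge C_1^{-2}e^{-C'}-C'\eta$, with $C'$ independent of $t$. This closes the induction and proves the floor.

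Finally, $a_t^2\ge N_t/3$, and $a_t$ changes by $O(\eta\sqrt{N_t})$ per step. So $a_t$ never changes sign. ∎

We now define the variables behind the scores:

- For split pipelines, set $\ell=\eta^m$, $\ p_t=\sqrt{b_t^2+D_t}+b_t$ and $q_t=\sqrt{b_t^2+D_t}-b_t$.
- For unsplit pipelines, set $\ell=0$, $\ p_t=a_t+b_t$ and $q_t=a_t-b_t$.

By Lemma 3, in both cases $p_t$ and $q_t$ equal $a_t\pm b_t+O(\eta^2\sqrt{N_t})$. Hence
$$N_t\asymp p_t^2+q_t^2,\qquad\beta_t=\tfrac14(p_t^2-q_t^2)+O(\eta).\tag{7}$$

**Lemma 4.** *For $6\le t\le T$, we have $p_t>0$ and $\ell q_t\le Cp_t$. For $6\le t<T$,*
$$e^{\gamma_t-C\eta^2}p_t\le p_{t+1}\le e^{\gamma_t+C\eta^2}(p_t+C\eta\ell q_t).$$
*The same holds with $(p,q,\gamma)$ replaced by $(q,p,-\gamma)$.*

*Proof.* In an unsplit pipeline, $p_{t+1}-p_t$ equals $\gamma_tp_t$ or $\gamma_tp_{t-1}$, and the claim follows by induction.

In a split pipeline, $p_tq_t=D_t\ge\ell N_t/C$, which gives the first two statements. Also
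$$p_{t+1}=(1+\gamma_t)p_t+O(\eta^2\sqrt{N_t}),\qquad q_{t+1}=(1-\gamma_t)q_t+O(\eta^2\sqrt{N_t}).$$
If $p_t\ge q_t$, then $p_t\asymp\sqrt{N_t}$ and we are done. Otherwise $q_t\asymp\sqrt{N_t}$, so $q_{t+1}=e^{-\gamma_t+O(\eta^2)}q_t$. Lemmas 2 and 3 give
$$e^{-C\eta^2}D_t\le D_{t+1}\le e^{C\eta^2}D_t+C\eta\ell q_t^2.$$
Dividing by $q_{t+1}$ proves the claim. The argument for $q$ is symmetric. ∎

Define the empirical scores $\hat P(\tau)=1+\Lambda^{-1}\log p_t$ and $\hat Q(\tau)=1+\Lambda^{-1}\log q_t$, where $t$ is $\lfloor\tau\Lambda/\eta\rfloor$ clipped to $[6,T]$. Both are $o(1)$ at $\tau=0$. By Lemma 4,
$$|\hat P(\tau)-\hat P(\tau')|+|\hat Q(\tau)-\hat Q(\tau')|\le C|\tau-\tau'|+o(1).\tag{8}$$
Pass to a subsequence along which $\eta T/\Lambda\to\tau_\infty\in[0,\infty]$.

**Lemma 5.** *(Score update) Let $\tau+h<\tau_\infty$, and let $I$ be the steps between these two rescaled times. Suppose that a neuron satisfies $(\hat P,\hat Q)(\tau)\to(P,Q)$ and $\sum_{t\in I}|\gamma_t-\eta c|=o(\Lambda)$ for some number $c$. Then its empirical scores at $\tau+h$ converge to the values that (4) gives for correlation $c$.*

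*Proof.* By symmetry, assume $c\ge0$. We have $|I|=h\Lambda/\eta+O(1)$ and $\Lambda^{-1}\log\ell\to-2\theta$. Lemma 4 then gives the lower bound $P+ch$ for $\hat P$, and both lower bounds $Q-ch$ and $P+ch-2\theta$ for $\hat Q$.

For the upper bounds, divide $p_t$ and $q_t$ by
$$\exp\sum_{i\in I,\,i<t}\big(|\gamma_i-\eta c|+C\eta^2\big)=e^{o(\Lambda)}.$$
The quotients satisfy
$$\bar p_{t+1}\le e^{\eta c}(\bar p_t+C\eta\ell\bar q_t),\qquad\bar q_{t+1}\le e^{-\eta c}(\bar q_t+C\eta\ell\bar p_t).$$
Let $M=\min\{\Lambda,1/\eta\}$ and $U_t=\bar p_t+M\ell\bar q_t$. Since $M\ell\le1$,
$$U_{t+1}\le e^{\eta c}(1+C\eta/M)U_t.$$
At the first step $t_0$ of $I$, we have $U_{t_0}\le(1+CM)p_{t_0}$. As $M\to\infty$ and $\log M=o(\Lambda)$, it follows that $\bar p_t\le p_{t_0}e^{ch\Lambda+o(\Lambda)}$ throughout the interval. Summing the second recursion bounds the final value of $\bar q$ by
$$q_{t_0}e^{-ch\Lambda+o(\Lambda)}+\ell\,p_{t_0}e^{ch\Lambda+o(\Lambda)}.$$
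These match the lower bounds. ∎

*Proof of Theorem 1.*

**Step 1: the scores converge up to $\tau_\infty$.** Suppose the empirical scores converge to those of Algorithm 1 at some $\tau<\tau_\infty$, with $\tau\in[\tau_k,\tau_{k+1})$. This holds at $\tau=0$.

Choose $h>0$ with $\tau+h<\min\{\tau_{k+1},\tau_\infty\}$. By (8), for $h$ small enough, every empirical score whose limit at $\tau$ is below $1$ stays bounded away from $1$ on $[\tau,\tau+h]$. Let $I$ be the corresponding steps. By (7), the distance from $\beta_t$ to $\mathcal C(\tau)$ is $o(1)$ uniformly on $I$.

Since $\langle c^k,\beta^k\rangle=0$,
$$\|r_t-r^k\|^2=\langle c_t,\beta^k\rangle-\langle c_t,\beta_t\rangle+\langle c^k,\beta_t\rangle.$$
Multiply by $\eta$ and sum over $I$. Each of the three terms is at most $o(\Lambda)$:

- If $\beta_j^k>0$, then $\hat P_j(\tau)\to1$, while $p_{t,j}=O(1)$ throughout. Lemma 4 gives $\sum_I\gamma_{t,j}\le o(\Lambda)$. If $\beta_j^k<0$, use $q$ instead.
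- We have $\|w_{t+1}\|^2-\|w_t\|^2=4\eta\langle c_t,\beta_t\rangle+O(\sigma_t^2)$, so the second sum is $O(1)$.
- By (5) and the optimality of $\beta^k$, $\langle c^k,\beta_t\rangle\le o(1)$.

Therefore
$$\frac\eta\Lambda\sum_{t\in I}\|r_t-r^k\|^2\to0.\tag{9}$$
By Cauchy–Schwarz, Lemma 5 applies on $[\tau,\tau+h']$ for every $h'\le h$. Rule (4) composes over consecutive intervals, so the scores converge on all of $[\tau,\tau+h]$. By (8), the set of times at which they converge is closed. It therefore contains every finite $\tau\le\tau_\infty$.

**Step 2: $\tau_\infty=\tau_K$.** If $\tau_\infty>\tau_K$, then (9) at $\tau_K$ contradicts $\|r_t\|>\varepsilon$ for $t<T$. So $\tau_\infty\le\tau_K$.

Neurons that are inactive at $\tau_\infty$ have $N_T=o(1)$. Assumption 3, Lemma 1(b) and the choice of $B$ give $\|w_T\|<B$. Hence $\|r_T\|\le\varepsilon<\|r^{K-1}\|$. Since $\beta_T$ approaches $\mathcal C(\tau_\infty)$, this forces $\tau_\infty=\tau_K$. The subsequence was arbitrary, so these conclusions hold along the whole sequence.

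Now let $k<K$ and $\tau\in(\tau_k,\tau_{k+1})$. Every limit point of $\beta_{\lfloor\tau\Lambda/\eta\rfloor}$ lies in $\mathcal C_k$. By (9) at $\tau_k$ and the monotonicity of $F(w_t)$, its residual norm is at most $\|r^k\|$. By Assumption 3, it equals $\beta^k$. This proves (i) for $k<K$.

**Step 3: the iterates stay near $\beta^K$.** Let $w^*$ have neurons $\sqrt{|\beta_j^K|}\,(1,\operatorname{sgn}\beta_j^K)$. In this step, constants do not depend on $\varepsilon$.

Assumption 3 gives $\|\beta_T-\beta^K\|\le C\varepsilon+o(1)$. Since $a_T>0$ and $\Delta_T\to0$, it follows that $\|w_T-w^*\|^2\le C\varepsilon+o(1)$.

On a fixed small ball around $w^*$, define
$$V(w)=\tfrac12\|w\|^2-2\sum_{j:\,\beta_j^K\ne0}|\beta_j^K|\log\big(a_j+\operatorname{sgn}(\beta_j^K)\,b_j\big).$$
This function is smooth and $1$-strongly convex, with minimizer $w^*$. Differentiating and using $X\beta^K=y$ gives
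$$\langle\nabla V(w),\nabla F(w)\rangle=2\|y-X(a\circ b)\|^2.$$
While the iterates remain in the concentric ball of half the radius, (6) yields
$$V(w_{t+1})-V(w_t)\le-2\eta\|r_t\|^2+C(\sigma_t^2+\sigma_{t-1}^2+\sigma_{t-2}^2),$$
and $\sigma_t\le C\eta\|r_t\|$. Summing from $T$,
$$\tfrac12\|w_{t+1}-w^*\|^2+\eta\sum_{i=T}^t\|r_i\|^2\le V(w_T)-V(w^*)+O(\eta^2)\le C\varepsilon+o(1).$$
For small $\varepsilon$, induction shows that the iterates never leave the smaller ball. Thus $r_t\to0$ and $\sup_{t\ge T}\|\beta_t-\beta^K\|\le C\sqrt\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, this proves (ii) and the case $k=K$ of (i). ∎

## B Proof of Theorem 2(a, b)

Algorithm 1 is the same for all $\theta\ge1$, so let $\frac12<\theta\le1$. Put $\lambda=\int_0^{\tau_K}r\,d\tau$ and $z=X^\top\lambda$. By (4), the final scores satisfy $P\ge z$ and $Q\ge-z$. Hence $\|z\|_\infty\le1$.

Rule (4) also gives $P_j(h)+Q_j(h)=\max\{P_j+Q_j,\ 2P_j(h)-2\theta\}$. So $P_j+Q_j\le2-2\theta$ at all times. If $\beta^K_j>0$, then $P_j=1$, and therefore $z_j\ge-Q_j\ge2\theta-1$. The negative case is symmetric. For any $\beta$ with $X\beta=y$,
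$$\|\beta\|_1\ge\langle z,\beta\rangle=\langle\lambda,y\rangle=\langle z,\beta^K\rangle\ge(2\theta-1)\|\beta^K\|_1.\qquad∎$$

## C Proof of Theorem 3

For $\theta=0$, write $\rho_j=P_j=Q_j=\int|c_j|\,d\tau$. A *tie* occurs when two neurons become active at the same time.

**Lemma 6.** *(Genericity) Let $d\ge n$, fix a nonempty support $S_*$, and let $y=X\beta^*$ with $\operatorname{supp}\beta^*=S_*$. For each such $\beta^*$, almost every $X$ satisfies Assumption 2, and also Assumption 3 for $\theta\ge1$. For almost every pair $(X,\beta^*)$, $0$-pursuit has no ties.*

Taking $S_*=[d]$ gives the corresponding statement for almost every $(X,y)$.

*Proof.* Almost surely, any $n$ columns are independent. So Assumption 2 concerns only sets with $|S|<n$ and $S_*\not\subseteq S$. For $j\notin S$, the quantity $\det(X_S^\top X_S)\langle X_j,r_S\rangle$ is a polynomial in $X$, and we show that it is nonzero. Pick $i\in S_*\setminus S$, with $i=j$ if $j\in S_*$. Take $X_S$ orthonormal, let $X_i=X_j$ be a unit vector orthogonal to it, and set all other columns to zero. The polynomial then equals $\beta_i^*\ne0$.

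For $\theta\ge1$, the suitably signed active columns lie on an affine hyperplane. Almost surely no $n+1$ signed columns do, which gives Assumption 3.

For ties, replace $(X_j,\beta_j^*)$ by $(xX_j,\beta_j^*/x)$ with $x>0$. This preserves $y$. Until $j$ becomes active, the run agrees with the run in which $j$ is barred, and that run does not depend on $x$. A tie involving $j$ requires $x\int_0^{\tau'}|\langle X_j,r\rangle|\,d\tau=1$ at one of its finitely many activation times $\tau'$. Only finitely many $x$ qualify, and Fubini's theorem finishes the proof. ∎

**Part (a).** For $n\ge Cs\log(ed/s)$, with probability at least $1-2e^{-n/C}$, every $s$-sparse vector is the unique minimum-$\ell_1$ solution for its Gaussian measurements [17, Ch. 9]. Apply Theorem 2(a) and Lemma 6.

**Part (b).** Let $S=\operatorname{supp}\beta^*$. While only neurons in $S$ are active, $r\in\operatorname{span}X_S$. Then $c_j=\langle X_S^+X_j,c_S\rangle$, and so $\rho_j\le\|X_S^+X_j\|_1$.

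By standard Gaussian bounds, two events hold with the stated probability. First, the smallest singular value of $X_S$ is at least $\frac12$. Second, each $X_j$ with $j\notin S$ has projection of norm at most $(\sqrt s+2\sqrt{\log d})/\sqrt n$ on $\operatorname{span}X_S$. Together they give
$$\|X_S^+X_j\|_1\le2\sqrt s\,\big(\sqrt s+2\sqrt{\log d}\big)/\sqrt n<1.$$
No neuron outside $S$ ever becomes active. So Assumption 3 holds and the output is $\beta^*$.

**Part (c).** We add the coefficients of $\beta^*$ one at a time, each much smaller than the last. We show that learning each one uses up a fraction of order $n^{-1/2}$ of the remaining margin $1-\rho_j$ of the irrelevant neurons.

We may assume that $n$ is large, $s\ge\sqrt n$ and $d\ge401n$. Set $\zeta=n^{-3}$, $\omega=1/(4\sqrt n)$ and $J=\{s+1,\dots,d\}$.

*A good event.* Let $\mathcal E$ be the event that $\|X_j\|\le2$ for all $j\le s$, and that
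$$\frac1{|J|}\sum_{j\in J}|\langle X_j,r\rangle|\ge\frac{\|r\|}{2\sqrt n}\quad\text{for all }r\in\mathbb R^n.\tag{10}$$
To bound its probability, consider $\sup_{\|r\|=1}\big(\sqrt{2/\pi}\,|J|-\sqrt n\,\|X_J^\top r\|_1\big)$. By symmetrization and contraction, its mean is at most $2\sqrt{n|J|}\le|J|/10$. It is a $\sqrt{|J|}$-Lipschitz function of the standard Gaussian matrix $\sqrt nX_J$. Gaussian concentration gives $\Pr[\mathcal E^c]\le e^{-n}+se^{-n/2}\le\zeta$.

*The signal.* Let run $i$ be $0$-pursuit on $y^{(i)}=\sum_{l\le i}\beta_l^*X_l$. Let $A_i$ be its final active set and $\rho^i$ its final scores. Define
$$I_i=\mathbf 1\{|A_i|<n\},\qquad Y_i=1-\rho^i_{i+1},\qquad Z_i=\frac1{|J|}\sum_{j\in J}(1-\rho_j^i).$$
Almost surely, $I_i=1$ implies $[i]\subseteq A_i$. Indeed, $y^{(i)}$ does not lie in the span of fewer than $n$ columns that omit one of the first $i$.

We choose $\beta_1^*,\beta_2^*,\dots>0$ in turn. By Lemma 6 and Fubini's theorem, each can be taken from a set of full measure so that all runs are almost surely free of ties.

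In a run without ties, the selection order is locally constant in $y$, and the scores at the activation times are continuous in $y$. So, as $\beta_{i+1}^*\to0$, run $i+1$ almost surely begins with the selections of run $i$, and its scores at the end of those selections tend to $\rho^i$. Choose $\beta_{i+1}^*$ so small that, with probability at least $1-\zeta$, the selections agree and these scores differ by at most $\zeta/2$. On that event, $A_i\subseteq A_{i+1}$ and $I_{i+1}\le I_i$.

*The margin shrinks.* Suppose in addition that $\mathcal E$ holds and $I_{i+1}=1$. Then neuron $i+1$ is active at the end of run $i+1$. Since $\|X_{i+1}\|\le2$, the remainder of that run has $\int\|r\|\,d\tau\ge\frac12(Y_i-\zeta/2)$. By (10), $Z_{i+1}\le Z_i-\omega Y_i+\zeta$. As $Y_i\le1$, we obtain, with probability at least $1-2\zeta$,
$$I_{i+1}(Z_{i+1}+\omega)\le I_i(Z_i+\omega-\omega Y_i)+\zeta.$$
Put $\pi_i=\mathbb E I_i$, $\ u_i=\mathbb E[I_iZ_i]$ and $z_i=u_i+\omega\pi_i$. Columns $i+1,\dots,d$ are exchangeable in run $i$, so $\mathbb E[I_iY_i]=u_i$. Therefore
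$$z_{i+1}\le z_i-\omega u_i+5\zeta,\qquad\pi_{i+1}\le\pi_i+\zeta.\tag{11}$$

*The margin cannot be too small.* If $d\notin A_i$, then run $i$ agrees with the run without column $d$. In that case $\rho_d^i=\phi(X_d)$, where the seminorm $\phi(x)=\int|\langle x,r\rangle|\,d\tau$ comes from the latter run and is independent of $X_d$.

The variable $\log\|X_d\|$ is independent of the direction of $X_d$. Its density is at most $2(n/2)^{n/2}e^{-n/2}/\Gamma(n/2)\le\sqrt n$. Hence, for $0<x\le\frac12$,
$$\Pr[1-x<\rho_d^i<1]\le2x\sqrt n.$$
Exchangeability also gives $\Pr[I_i=1,\ d\notin A_i]\ge\pi_i/2$. Taking $x=\pi_i/(8\sqrt n)$,
$$u_i=\mathbb E[I_i(1-\rho_d^i)]\ge x\pi_i/4=\omega\pi_i^2/8.\tag{12}$$

*Conclusion.* Let $s'=\lceil s/2\rceil$, and suppose that $\pi_{s'}\ge n^{-1/2}$. By (11), $\pi_i\ge\pi_{s'}/2$ for all $i\le s'$. Then (12) gives $u_i\ge\pi_{s'}z_i/17$ and $\omega u_i\ge1/(512n^2)\ge10\zeta$. So (11) yields
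$$z_{i+1}\le(1-\omega\pi_{s'}/34)\,z_i\qquad(i<s').$$
Since $z_1\le2$ and $z_{s'}\ge1/(4n)$,
$$\pi_{s'}\le\frac{34\log(8n)}{\omega(s'-1)}=O\Big(\frac{\sqrt n\log n}{s}\Big).$$
The same order bound holds trivially if $\pi_{s'}<n^{-1/2}$.

If $I_{s'}=0$, then $A_s=A_{s'}$, outside an event of probability at most $s\zeta$. By exchangeability, $A_{s'}$ contains all of $s'+1,\dots,s$ with probability at most $(n/(d-s'))^{s-s'}\le2^{-(s-s')}$. Hence
$$\Pr\big[[s]\subseteq A_s\big]\le\pi_{s'}+s\zeta+2^{-(s-s')}=O\Big(\frac{\sqrt n\log n}{s}\Big).$$
The output is supported on $A_s$, which proves (c). ∎

## D Discussion

Our results have the following limits.

- They concern full-batch training of two-layer diagonal networks without momentum. They do not cover delay compensation or prediction Options 1 and 3 of [1].
- Theorem 1 takes its limit with the data fixed, and gives no rate in $n$ or $d$.
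- The signal in Theorem 3(c) has rapidly decreasing entries, so its failure of exact recovery need not mean a large Euclidean error. The example in § 5 does have a large error.
- The threshold $\theta=1$ is sharp, but the worst $\ell_1$ ratio for $0<\theta<1$ remains open. It is at least $1/\theta$, and at most $1/(2\theta-1)$ when $\theta>\frac12$.
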